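\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp stability under the generalized dry friction]
{Uniqueness and sharp stability of the motion of linear oscillators under the generalized dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ linear oscillators with distinct frequencies under the generalized dry friction of Ovseevich and Fedorov, a scalar feedback built from the nonresonant limit shape of the reachable sets. We prove that exactly one Filippov solution issues from each initial state. On a finite time interval, errors of size $\eps$ in the initial state, in the measurements, and in the dynamics displace this solution by $O(\eps\sqrt{\log(1/\eps)})$, and by $O(\eps)$ while it stays away from the origin. For $N\ge2$ the bound is sharp: at every positive time the modulus of continuity of the semiflow has the exact order $\eps\sqrt{\log(1/\eps)}$.
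\end{abstract}

\maketitle

\section*{Introduction}

The generalized dry friction is a discontinuous feedback which damps a nonresonant system of oscillators at an asymptotically optimal rate when the energy is large \cite{FO}. The main theorem of Ovseevich and Fedorov in \cite{OF} states that the closed-loop differential inclusion admits a continuous semiflow, singled out by a transport equation. This does not exclude other solutions of the inclusion. Nor does it say how far the system deviates from the semiflow when the control is implemented imperfectly.

We answer both questions for any number $N$ of oscillators with distinct frequencies. The inclusion has no other solutions, and errors of size $\eps$ displace a solution $x(t)$ by at most
$$
Ce^{Ct}\,\eps\,\min\Big\{1+\frac1{|x(t)|},\ \sqrt{\log(e+1/\eps)}\Big\},
$$
where $C$ depends only on $N$ and the frequencies (Theorem \ref{main}). For $N\ge2$ both entries of the minimum are sharp (Theorem \ref{sharp}). Thus the semiflow is locally Lipschitz along trajectories which avoid the origin, but for $N\ge2$ it is not Lipschitz in any neighborhood of the origin. The transport equation is treated as a consequence (Theorem \ref{transport}).

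\section{Problem statement and earlier results}

Consider the oscillators $\ddot\xi_j+\omega_j^2\xi_j=u$, $j=1,\dots,N$, with pairwise distinct frequencies $\omega_j>0$ and a common control $|u|\le1$. In the coordinates $x_j=\dot\xi_j+i\omega_j\xi_j$ the system is
\begin{equation}\label{system}
\dot x=Ax+Bu,\qquad x\in\V=\mathbb C^N,\quad A=\operatorname{diag}(i\omega_j),\quad B=(1,\dots,1).
\end{equation}
We regard $\V$ as a real space with the scalar product $\langle p,x\rangle=\Re\sum\bar p_jx_j$, so that $A$ is skew-symmetric. The standard basis of $\mathbb C^N$ is $e_1,\dots,e_N$. Positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on $N$ and the frequencies.

The feedback, recalled in Section \ref{control}, is defined by a support function $H$. Solutions of the closed-loop inclusion exist by Filippov's theorem \cite{Fil}. The continuous semiflow of \cite[Theorem 2]{OF} (see also \cite{FO,OF2}) is obtained by regularization, in the spirit of DiPerna and Lions \cite{DL}. An analogue for a closed string is given in \cite{string}. We know of no stronger result on the well-posedness of this feedback for finitely many oscillators.

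The argument in \cite{OF} passes through a local Lipschitz bound for the semiflow away from the origin. It treats the Hessian of $H$ as locally Lipschitz outside zero. For $N\ge2$ this Hessian is in fact unbounded (Theorem \ref{hessian}), so we do not rely on that argument, and we prove the local Lipschitz bound anew.

The usual criterion for forward uniqueness is a one-sided Lipschitz condition \cite{Fil}. It underlies the work of Bogaevskii on gradient equations \cite{Bog} and the transport theory of \cite{BJM,LS}. It always gives a Lipschitz semiflow, so by Theorem \ref{sharp} it fails here when $N\ge2$.

Our method is to write the switching surface as a graph in the direction $B$, and to compare the heights of two trajectories. The surface is the cone over a shadow boundary of a convex body; see \cite{IN} for the general regularity of such boundaries. The comparison is of the kind used for the play operator \cite{KP}. Where the graph is steep, the free motion turns out to cross it transversally, and we compare the trajectories at shifted times. The use of transversality to compensate for lack of regularity is familiar from the work of Bressan \cite{Bre}.

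\section{The control and its switching surface}\label{control}

Let $\mathcal T=\{\theta\in\V:|\theta_1|=\dots=|\theta_N|=1\}$ carry the Haar probability measure, and put
\begin{equation}\label{H}
H(p)=\int_{\mathcal T}|\langle p,\theta\rangle|\,d\theta,\qquad \rho(x)=\max_{H(p)\le1}\langle p,x\rangle .
\end{equation}
If the frequencies are rationally independent, the reachable set of \eqref{system} at time $T$, divided by $T$, tends to the body $\{\rho\le1\}$ \cite[Theorem 1]{OF}. As in \cite{OF}, we use \eqref{H} for all distinct frequencies, resonant or not. Both norms are invariant under $e^{At}$. We shall see that $\rho$ is of class $C^1$ outside zero.

\begin{definition}
The generalized dry friction is the multivalued feedback
$$
U(x)=-\sign\langle B,\nabla\rho(x)\rangle,\qquad U(0)=[-1,1],
$$
where $\sign0=[-1,1]$.
\end{definition}

For $N=1$ this is $-\sign\Re x$. In the rest of this section $N\ge2$.

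\subsection{Hessian of the support function}

Let $S$ be the set of all vectors $p_je_j+p_ke_k$ with $j\ne k$ and $|p_j|=|p_k|$. The ratio $H(p)/|p|$ is constant on $S\setminus\{0\}$. Put $\Phi=\kappa H^2$, where $\kappa$ is chosen so that $\Phi(p)=|p|^2/2$ on $S$.

We call the points $e_j-e_k$, $j\neq k$, and the real lines spanned by them \emph{exceptional}. After renumbering the oscillators it is enough to study the point $y^0=e_1-e_2$. For $p$ near $y^0$ put
$$
z_j=|p_j|,\qquad d=|z_1-z_2|+\sum_{j\ge3}z_j,\qquad L=\log\frac1d,\qquad n=\frac{p_1}{z_1}e_1-\frac{p_2}{z_2}e_2 .
$$
Let $\Pi'$ be the orthogonal projection onto the coordinates $j\ge3$, and let $W=\R n\oplus\Pi'\V$.

The positivity and differentiability of the Hessian are discussed in \cite[Section 2.3 and Appendix IV]{FO}. For $N=2$ the logarithm below is that of a complete elliptic integral. We need the following uniform statement.

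\begin{theorem}\label{hessian}
The function $\Phi$ is strongly convex, of class $C^1$ on $\V$, and of class $C^2$ outside $S$. For $p\notin S$ near $y^0$,
\begin{equation}\label{asymp}
H''(p)=\frac{2L}{\pi^2\sqrt{z_1z_2}}\Big(n\otimes n+\frac12\Pi'\Big)+O(1).
\end{equation}
\end{theorem}

\begin{proof}
For $p\ne0$ the function $\langle p,\cdot\rangle$ vanishes on a null subset of $\mathcal T$. Hence $H$ is $C^1$ outside zero, and $\Phi\in C^1(\V)$. Let $g_\delta$ be the even function with $g_\delta(0)=0$ and
$$
g_\delta''(\nu)=\frac{2\delta}{\pi(\delta^2+\nu^2)}=\frac2\pi\int_0^\infty e^{-\delta\lambda}\cos\lambda\nu\,d\lambda .
$$
The functions $H_\delta(p)=\int g_\delta(\langle p,\theta\rangle)\,d\theta$ tend to $H$ locally uniformly as $\delta\downarrow0$, and
\begin{equation}\label{Hdelta}
H_\delta''(p)=\int_{\mathcal T}\theta\otimes\theta\;g_\delta''(\langle p,\theta\rangle)\,d\theta
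=\frac2\pi\Re\int_0^\infty e^{-\delta\lambda}\int_{\mathcal T}\theta\otimes\theta\;e^{i\lambda\langle p,\theta\rangle}d\theta\,d\lambda .
\end{equation}
For a trigonometric polynomial $f$ the stationary phase formula reads
\begin{equation}\label{phase}
\frac1{2\pi}\int_0^{2\pi}f(\varphi)e^{i\zeta\cos\varphi}d\varphi
=\frac{f(0)e^{i(\zeta-\pi/4)}+f(\pi)e^{-i(\zeta-\pi/4)}}{\sqrt{2\pi\zeta}}+O(\zeta^{-3/2}).
\end{equation}

\emph{Smoothness.} Near a point with at least three nonzero coordinates, the inner integral on the right of \eqref{Hdelta} is uniformly $O(\lambda^{-3/2})$. If $p\notin S$ has at most two nonzero coordinates, then zero is a regular value of $\langle p,\cdot\rangle$ on $\mathcal T$, and the coarea formula applies to the middle expression. In both cases $H_\delta''$ converges locally uniformly. Thus $H$ is $C^2$ outside $S$.

\emph{Convexity.} Let $p\ne0$, and suppose that $\langle q,\cdot\rangle$ vanishes at all regular zeros of $\langle p,\cdot\rangle$. These include every $\theta$ such that $\theta_j=\pm ip_j/|p_j|$ whenever $p_j\ne0$. It follows that $q_j=c_jp_j$ with real $c_j$. At such a zero the differentials of the two functions are proportional. So the $c_j$ with $p_j\neq0$ coincide, and $q\in\R p$.

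Now let $p^*,q^*$ be unit vectors. If they are not collinear, choose a regular zero of $\langle p^*,\cdot\rangle$ at which $\langle q^*,\cdot\rangle\ne0$. Restricting the middle integral in \eqref{Hdelta} to a neighborhood of this zero, we get a positive lower bound for $\langle H''(p)q,q\rangle$, valid for all $(p,q)$ near $(p^*,q^*)$ with $p\notin S$. If they are collinear, then $\langle\nabla H(p^*),q^*\rangle\ne0$. By compactness,
$$
\Phi''=2\kappa(HH''+\nabla H\otimes\nabla H)\ge c\quad\mbox{outside }S.
$$
A generic segment meets $S$ in a finite set, and $\Phi\in C^1$. Therefore $\Phi$ is strongly convex.

\emph{Asymptotics.} The range $\lambda\le1$ contributes $O(1)$ to \eqref{Hdelta}. For $\lambda\ge1$ apply \eqref{phase} in $\theta_1$ and $\theta_2$. The error is $O(\lambda^{-2})$ and also contributes $O(1)$. The four main terms correspond to $\theta_1=\pm p_1/z_1$, $\theta_2=\pm p_2/z_2$. Each of them contains the factor
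$$
\int_1^\infty e^{-(\delta-i\nu)\lambda}\frac{d\lambda}\lambda=\log\frac1{|\delta-i\nu|}+O(1),\qquad\nu=\langle p,\theta\rangle .
$$
When the two signs agree, $|\nu|$ is close to $2$ and the term is bounded. In the other two terms the phases $\pm\pi/4$ cancel, and these terms are exchanged by $\theta\mapsto-\theta$. Put $\theta'=\Pi'\theta$. Letting $\delta\downarrow0$, we obtain
$$
H''(p)=\frac2{\pi^2\sqrt{z_1z_2}}\int(n+\theta')\otimes(n+\theta')\log\frac1{|\nu|}\,d\theta'+O(1),
\qquad\nu=z_1-z_2+\langle p,\theta'\rangle .
$$
The mean of the tensor is $n\otimes n+\Pi'/2$, and $|\nu|\le d$. It remains to check that $\int\log(d/|\nu|)\,d\theta'\le C$. If $\sum_{j\ge3}z_j\le d/3$, then $|\nu|\ge d/3$. Otherwise $z_j\ge d/(3N)$ for some $j\ge3$. We then integrate first in $\theta_j$, using that the mean of $\log|b+z_j\cos\varphi|$ is at least $\log(z_j/2)$ for every real $b$.
\end{proof}

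\subsection{The switching surface as a graph}

Let $\Pi$ be the orthogonal projection onto $\Y=B^\perp$, and write $x=y+sB$ with $y\in\Y$. System \eqref{system} becomes
\begin{equation}\label{ys}
\dot y=\Pi A(y+sB),\qquad\dot s=a(y)+u,\qquad a(y)=\frac{\langle Ay,B\rangle}N=-\frac1N\sum\omega_j\Im y_j .
\end{equation}

By strong convexity, $\nabla\Phi$ has a Lipschitz inverse. It is the gradient of the conjugate function $\rho^2/(4\kappa)$, so $\rho^2\in C^1(\V)$. Likewise, $\Pi\nabla\Phi:\Y\to\Y$ has a Lipschitz inverse $P$. Define $\sigma:\Y\to\R$ and $X:\Y\to\V$ by
\begin{equation}\label{sigma}
X(y)=y+\sigma(y)B=\nabla\Phi(P(y)).
\end{equation}
The function $\sigma$ is continuous and homogeneous of degree one. The convex function $s\mapsto\rho^2(y+sB)$ has the unique critical point $s=\sigma(y)$. Hence
\begin{equation}\label{relay}
U(y+sB)=-\sign(s-\sigma(y)).
\end{equation}

The function $\Phi$ is symmetric in $|p_1|,\dots,|p_N|$ and depends only on them. Together with Euler's identity, this gives $\nabla\Phi(p)=p$ on $S$. Thus $P(y)=y$ and $\sigma(y)=0$ on $\Gamma=S\cap\Y$. By the inverse function theorem, $P$ and $\sigma$ are $C^1$ outside $\Gamma$.

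The set $\Gamma$ is a finite union of two-dimensional planes. Put
$$
\ell_\pm(y)=\Im(y_1\pm y_2),\qquad r(y)=|\Im y_1|+|\Im y_2|,\qquad w=Ay^0\in\Y .
$$
Near $y^0$ the set $\Gamma$ consists of the two planes $\{y\in\Y:\Pi'y=0,\ \ell_\pm(y)=0\}$. Since $\omega_1\ne\omega_2$, we have
\begin{equation}\label{transversal}
\ell_\pm(w)=\omega_1\mp\omega_2\ne0,\qquad Na(w)=\omega_2^2-\omega_1^2\ne0,\qquad |a|\ge cr\ \mbox{ on both planes}.
\end{equation}
Finally, we measure the steepness of the graph by the function
$$
\Lambda(y)=\sup_{y'\ne y}\frac{|\sigma(y')-\sigma(y)|}{|y'-y|},
$$
which is homogeneous of degree zero, and we put $\varpi(\delta)=\delta\sqrt{\log(e+1/\delta)}$.

\begin{theorem}\label{surface}
There are a ball $V\subset\Y$ centered at $y^0$ and a constant $c_0>0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] $\Lambda$ is locally bounded outside the exceptional lines.
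\item[(b)] $\Lambda(y)\le C\sum_\pm\sqrt{\log(1/|\ell_\pm(y)|)}$ for $y\in V$.
\item[(c)] Let $\varsigma=\pm1$ and $\tau>0$. If $y,y'\in V\cap\{\varsigma a\ge0\}$ and $|y'-y-\varsigma\tau w|\le c_0\tau$, then $\sigma(y')-\sigma(y)\le C\tau$.
\item[(d)] $|\sigma(y')-\sigma(y)|\le C\varpi(|y'-y|)$ for all $y'$ and all $y$ in a bounded set, with $C$ depending on this set.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\notin\Gamma$ put
$$
p=P(y),\qquad x=X(y),\qquad q=\Phi''(p)^{-1}B,\qquad\beta=\langle q,B\rangle\ge c|q|^2 .
$$
Differentiate \eqref{sigma} and take the scalar product with $q$. Since $P$ takes values in $B^\perp$, this gives
\begin{equation}\label{grad}
\nabla\sigma=-\frac{\Pi q}\beta,\qquad|\nabla\sigma|\le\frac{|q|}\beta\le\frac C{\sqrt\beta}\le\frac{C}{|q|}.
\end{equation}
The invariance of $\Phi$ under rotation of the $j$th coordinate gives $\Phi''(p)(ip_je_j)=ix_je_j$. Consequently,
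\begin{equation}\label{symmetry}
\langle q,ix_je_j\rangle=-\Im p_j,\qquad\langle q,Ax\rangle=Na(p),\qquad|\nabla\sigma|\le\frac{C|x|}{\max_j|\Im p_j|}.
\end{equation}

(a) At a point of $\Gamma$ outside the exceptional lines, the vector $P(y)=y$ has a nonreal coordinate. By \eqref{symmetry}, $\nabla\sigma$ is bounded near such a point. Hence $\sigma$ is locally Lipschitz outside the exceptional lines. Distant points $y'$ in the definition of $\Lambda$ are handled by the bound $|\sigma(y')|\le C|y'|$.

(b) Let $y\notin\Gamma$ be close to $y^0$. The quantities $d,L,r,W$ now refer to $p$. By Theorem \ref{hessian}, $\Phi''=Q+O(1)$, where the symmetric matrix $Q$ vanishes on $W^\perp$ and lies between $cL$ and $CL$ on $W$. Split $q=q_W+q_\perp$ accordingly. Since $|q|\le C$, we have $Qq=O(1)$, and so $|q_W|\le C/L$. Moreover, $\dist(B,W)\le Cr$ and $|\Phi''q_\perp|\le C|q_\perp|$. Therefore
$$
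c|q_\perp|^2\le\langle\Phi''q_\perp,q_\perp\rangle=\langle B,q_\perp\rangle-\langle q_W,\Phi''q_\perp\rangle\le C(r+1/L)|q_\perp| .
$$
Together with $\beta\ge N/\|\Phi''\|$, this yields
\begin{equation}\label{qbeta}
|q|\le C\Big(\frac1L+r\Big),\qquad\frac cL\le\beta\le C\Big(\frac1L+r^2\Big).
\end{equation}

Next we show that
\begin{equation}\label{close}
|y-p|+\dist(p,\Gamma)\le C\sqrt d .
\end{equation}
Join $p$ by a segment to the point of $S$ obtained by replacing $z_1,z_2$ with their mean and the other coordinates with zero. The segment has length at most $d$, and the function $d$ decreases linearly to zero along it. Integration of \eqref{asymp} gives $|y-p|\le|\nabla\Phi(p)-p|\le CdL$. Further, $|\Re(p_1+p_2)|\le d$ because $p\in\Y$, and
$$
z_1^2-z_2^2=\Re(p_1+p_2)\Re(p_1-p_2)+\ell_+(p)\ell_-(p).
$$
Hence one of the numbers $|\ell_\pm(p)|$ is at most $C\sqrt d$. This proves \eqref{close}.

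By \eqref{close}, $\dist(y,\Gamma)\le C\sqrt d$. So \eqref{grad} and \eqref{qbeta} give, in a small ball,
$$
|\nabla\sigma(y)|\le C\sqrt L\le C\sum_\pm\sqrt{\log(1/|\ell_\pm(y)|)} .
$$
Integrate this along the segment from $y$ to $y'$. Use the Cauchy--Schwarz inequality and the bound $-\int_0^1\log|1+bt|\,dt\le C$, which is uniform in $b\in\R$. After halving the radius of the ball, we obtain (b).

(c) By \eqref{qbeta}, $|q|\le C_1(\beta+r)$ for some constant $C_1$. Consider a point where $|\nabla\sigma|>2C_1$. There $|q|>2C_1\beta$, whence $r>\beta\ge c/L$ and $|q|\le2C_1r$. In particular $d\le e^{-c/r}$. By \eqref{close}, $y$ and $p$ lie within $o(r)$ of one and the same point of $\Gamma$, where $o$ refers to shrinking $V$. By \eqref{transversal}, $a(y)$ and $a(p)$ are nonzero and have the same sign, and $|a(p)|\ge cr\ge c|q|$. By \eqref{symmetry}, $\langle q,w\rangle=Na(p)+o(|q|)$. In view of \eqref{grad}, for small $V$ and $c_0$ we get
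$$
\sign a(y)\,\langle\nabla\sigma,w\rangle\le-c_0|\nabla\sigma|\qquad\mbox{whenever }|\nabla\sigma|>2C_1 .
$$
If $c_0$ is small, the segment from $y$ to $y'$ in (c) meets $\Gamma$ at most twice, by \eqref{transversal}. Along it, $\langle\nabla\sigma,y'-y\rangle$ is nonpositive where $|\nabla\sigma|>2C_1$ and is at most $C\tau$ elsewhere. Integration gives (c).

(d) By homogeneity, linear growth, and (a), it suffices to take $y$ near $y^0$ and $\delta=|y'-y|$ small. By \eqref{transversal}, there is a point $y''=y+\tau w$ with $0\le\tau\le\delta$ and both $|\ell_\pm(y'')|\ge c\delta$. Then $|\sigma(y')-\sigma(y)|\le C\delta\Lambda(y'')\le C\varpi(\delta)$ by (b).
\end{proof}

\section{Motion under the control}

Now let $N\ge1$. For $N=1$ formulas \eqref{ys} and \eqref{relay} hold with $\sigma=0$, and there are no exceptional points.

\subsection{Exact and approximate motions}

A \emph{motion} is an absolutely continuous solution of
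\begin{equation}\label{inclusion}
\dot x\in Ax+BU(x),\qquad t\ge0 .
\end{equation}
By \eqref{relay}, motions are exactly the Filippov solutions of the closed-loop equation. They exist for all $t\geq0$ and all initial states \cite{Fil}, because the right-hand side is upper semicontinuous, has compact convex values, and grows linearly. Since $\rho$ is invariant under $e^{At}$, it does not increase along a motion.

The next definition follows the idea of stability with respect to measurement, due to Hermes \cite{Her}.

\begin{definition}
Let $\eps>0$. A bounded measurable function $\tilde x:[0,T]\to\V$ is an \emph{$\eps$-motion from $x_0$} if there is a measurable function $\tilde u$ such that
$$
\tilde u(t)\in\conv\bigcup_{|\xi|\le\eps}U(\tilde x(t)+\xi),\qquad
\Big|\tilde x(t)-x_0-\int_0^t(A\tilde x+B\tilde u)\Big|\le\eps .
$$
The inclusion is required for almost all $t$, and the inequality for all $t$.
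\end{definition}

This covers errors in the initial state and in the measurements, disturbances with a small primitive, and sampling of the control with a small step.

\subsection{Uniqueness and stability}

\begin{theorem}\label{main}
Let the frequencies be distinct. From each $x_0\in\V$ there issues exactly one motion $t\mapsto\phi_t(x_0)$. Every $\eps$-motion $\tilde x$ from $x_0$ satisfies
\begin{equation}\label{estimate}
|\tilde x(t)-\phi_t(x_0)|\le Ce^{Ct}\,\eps\,\min\Big\{1+\frac1{\rho(\phi_t(x_0))},\ \sqrt{\log(e+1/\eps)}\Big\},
\end{equation}
where $1/0=\infty$, and
\begin{equation}\label{estimate2}
|\Pi(\tilde x(t)-\phi_t(x_0))|\le Ce^{Ct}\eps .
\end{equation}
In particular, $\phi$ is a continuous semiflow, and both bounds hold for $\tilde x(t)=\phi_t(x')$ with $\eps=|x'-x_0|$.
\end{theorem}

\begin{proof}
Let $x=y+sB$ be any motion from $x_0$, with control $u$. We prove the bounds at $t=T$ with $x(T)$ in place of $\phi_T(x_0)$. Uniqueness follows, since any other motion from $x_0$ is an $\eps$-motion for all $\eps$.

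\emph{Step 1. Comparison of the controls.} By variation of constants, the solution of \eqref{system} with control $\tilde u$ and initial state $x_0$ differs from $\tilde x$ by at most $(1+\|A\|T)\eps$. After multiplying $\eps$ by $2+\|A\|T$, we may assume that $\tilde x=\tilde y+\tilde sB$ is this solution. Put
$$
D=\tilde s-s,\qquad m(t)=\eps+\max_{[0,t]}|\tilde y-y|,\qquad\gamma(t)=\sigma(y(t)).
$$
The operator $\Pi A$ is skew-symmetric on $\Y$. So \eqref{ys} gives, for $t\ge t_0$,
\begin{equation}\label{basic}
m(t)\le m(t_0)+C\int_{t_0}^t|D|,\qquad|\dot D-(\tilde u-u)|\le Cm .
\end{equation}
By \eqref{relay}, for almost all $t$,
\begin{equation}\label{implications}
\begin{aligned}
u(t)<1\ &\Longrightarrow\ s(t)\ge\gamma(t),\\
\tilde u(t)>-1\ &\Longrightarrow\ \tilde s(t)\le\sigma(y^*)+m(t)\ \mbox{ for some $y^*$ with }|y^*-y(t)|\le m(t).
\end{aligned}
\end{equation}
The symmetric implications hold when $u>-1$ and when $\tilde u<1$.

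Call a number $E$ a \emph{threshold} at time $t$ if $D>E$ implies that $\tilde u=-1$ or $u=1$, and $D<-E$ implies that $\tilde u=1$ or $u=-1$. For a threshold $E$,
\begin{equation}\label{threshold}
|D|>E\ \Longrightarrow\ (\tilde u-u)\sign D\le-(1-|u|)\le0 .
\end{equation}
By \eqref{implications}, $(1+\Lambda(y))m$ is always a threshold. By Theorem \ref{surface}(d), so is $C\varpi(m)$ when $\rho(x)\le1$.

\emph{Step 2. Partition of time.} We shall fix a small $\eta\in(0,1)$, and then a small $\tau_0\in(0,\eta)$, both depending only on $N$ and the frequencies. Let $K$ be the closed cone $|s-\sigma(y)|\le\eta|y|$. Cut $[0,T]$ into consecutive pieces as follows. A piece which starts at $t_0$ with $x(t_0)\in K$ ends at $t_0+\tau_0$. Any other piece ends at $t_0+\tau_0$ or upon arrival in $K$, whichever comes first. The last piece is truncated at $T$. There are at most $C(1+T)$ pieces.

For a piece $I$ starting at $t_0$, put $R=\rho(x(t_0))$ and $\mu=\min(1,R)$. On $I$ we have $|x|+|\dot y|\le CR$. We claim that:
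\begin{enumerate}
\item[(i)] there is a function $k\ge1$ with $\int_Ik\le C$ such that $km$ is a threshold almost everywhere on $I$;
\item[(ii)] $\int_I|u|\le C\mu$;
\item[(iii)] $\mu|D(t)|\le\mu|D(t_0)|+Cm(t)$ for $t\in I$.
\end{enumerate}
If (i) holds with a constant $k\le C$, then (iii) follows. Indeed, by \eqref{basic} and \eqref{threshold}, $\frac d{dt}|D|\le Cm$ whenever $|D|>km$. For (ii) it suffices to prove the bound $CR$, since $I$ has length at most one.

If $R=0$, then $x=0$ and $u=0$ on $I$. The claim holds because $\Lambda(0)<\infty$.

Suppose that $x(t_0)\notin K$. Continuity and homogeneity give
$$
|\sigma(y^*)-\sigma(y)|\le\eta|y|+C_\eta|y^*-y| .
$$
Inside $I$ the inequality $u<1$ implies $s>\gamma+\eta|y|$, and symmetrically for $u>-1$. So \eqref{implications} gives (i) with a constant $k$. The control $u$ is constant on $I$, and hence $\int_I|u|=|\int_I(\dot s-a(y))|\le CR$.

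Now suppose that $0\ne x(t_0)\in K$. Then $\lambda=|y(t_0)|/\sqrt2$ is comparable to $R$. If $y(t_0)/\lambda$ is at distance at least $\eta$ from all exceptional points, then for small $\tau_0$ Theorem \ref{surface}(a) gives $\Lambda(y)\le C$ on $I$. This proves (i) and (iii).

Otherwise we call the piece exceptional, and we may assume that $|y/\lambda-y^0|\le2\eta$ on $I$. Since $\sigma(y^0)=0$, both $\max_I|\gamma|/\lambda$ and $|s(t_0)|/\lambda$ tend to zero with $\eta$. Also $\frac d{dt}|s|\le C\lambda$ whenever $|s|>|\gamma|$. Hence $\max_I|s|/\lambda$ and $\max_I|\dot y/\lambda-w|$ tend to zero with $\eta$, uniformly over such pieces. Using \eqref{transversal}, fix $\eta$ so that $V$ has radius greater than $3\eta$ and, on $I$,
\begin{equation}\label{speed}
|\dot y-\lambda w|\le\frac{c_0\lambda}2,\qquad|\ell_\pm(\dot y)|\ge c\lambda,\qquad|a(\dot y)|\ge c\lambda .
\end{equation}
By Theorem \ref{surface}(b), $\int_I\Lambda(y)\le C$. This proves (i).

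In both of the last two cases $\gamma$ is continuous, and it is locally Lipschitz apart from at most two instants. Since $|\dot\gamma|\le CR\Lambda(y)$, it is absolutely continuous and $\int_I|\dot\gamma|\le CR$. Almost everywhere,
$$
\frac d{dt}|s-\gamma|\le|a(y)-\dot\gamma|-|u| .
$$
On the set $s=\gamma$ this holds because $u=\dot\gamma-a(y)$ almost everywhere there. Integration gives (ii).

\emph{Step 3. Shift of time.} It remains to prove (iii) on an exceptional piece. Fix $t_1\in I$. In this step $m$ denotes the number $m(t_1)$, and
$$
\tau=\frac{2m}{c_0\lambda}\le\frac{Cm}\mu .
$$
By \eqref{basic}, $D$ changes by at most $Cm/\mu$ on any subinterval of $[t_0,t_1]$ of length $O(\tau)$. If $m>\eta\lambda$, the whole interval has such a length, and we are done.

Let $m\le\eta\lambda$. By \eqref{speed}, $[t_0,t_1]$ consists of an interval of length $O(\tau)$ and of at most two intervals on which $\varsigma a(y)\ge\|a\|m$, one for each sign $\varsigma$. Take one of the latter, and let $J$ be what is left of it after intervals of length $\tau$ are removed at both ends. It suffices to show that $|D|$ grows by at most $Cm/\mu$ across $J$.

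Let $t\in J$ and $|y^*-y(t)|\le m$. The points $y(t-\varsigma\tau)$, $y^*$, $y(t+\varsigma\tau)$ lie in $\lambda V\cap\{\varsigma a\ge0\}$. By \eqref{speed}, their two successive differences deviate from $\varsigma\lambda\tau w$ by at most $m+c_0\lambda\tau/2=c_0\lambda\tau$. Theorem \ref{surface}(c) and homogeneity give
\begin{equation}\label{sandwich}
\gamma(t+\varsigma\tau)-Cm\le\sigma(y^*)\le\gamma(t-\varsigma\tau)+Cm .
\end{equation}
Put $D_1(t)=\tilde s(t)-s(t-\varsigma\tau)$. By \eqref{implications} and \eqref{sandwich}, the inequality $\tilde u(t)>u(t-\varsigma\tau)$ forces $D_1(t)\le Cm$. Therefore, almost everywhere on the part of $J$ where $D_1>Cm$,
$$
\dot D_1(t)\le a\big(\tilde y(t)-y(t-\varsigma\tau)\big)\le Cm .
$$
Thus $\max(D_1,0)$ grows by at most $Cm$ across $J$. Moreover, $|D_1-D|\le\tau(1+CR)\le Cm/\mu$. Hence $\max(D,0)$ grows by at most $Cm/\mu$. The same argument for $s(t+\varsigma\tau)-\tilde s(t)$, with the left inequality in \eqref{sandwich}, controls $\max(-D,0)$. This proves (iii).

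\emph{Step 4. Summation over the pieces.} Define
$$
\mathcal E(t)=m(t)+\min\{1,\rho(x(t))\}\,|D(t)|+D(t)^2,\qquad\mathcal E(0)=\eps .
$$
Let $T^*$ be the first time at which $|D|=1$, or $T^*=T$ if there is none. On a piece $I$, claim (ii) allows us to enlarge $k$ in (i) so that $|u|\le\mu k$. Consider separately the cases $|D|\le km$ and $|D|>km$. From \eqref{basic}, \eqref{threshold} and (iii) we find that, up to the time $T^*$,
$$
|D|+\frac d{dt}\frac{D^2}2\le3km+|u||D|+Cm\le Ck\big(m+\mu|D(t_0)|\big).
$$
Integrate this and use the first inequality in \eqref{basic}:
$$
m(t)+D(t)^2\le C\mathcal E(t_0)+C\int_{t_0}^tkm .
$$
Gronwall's lemma, claim (iii), and the monotonicity of $\rho$ give $\mathcal E(t)\le C\mathcal E(t_0)$ on the piece. Counting the pieces, we obtain
\begin{equation}\label{energy}
\mathcal E(t)\le Ce^{Ct}\eps,\qquad0\le t\le T^* .
\end{equation}

If $T^*<T$, then $Ce^{CT}\eps\ge1$, and the theorem follows from the trivial bound $|\tilde x(T)-x(T)|\le2\sqrt NT$. Let $T^*=T$. Then \eqref{energy} gives \eqref{estimate2} and the first bound in \eqref{estimate}. It also gives the second bound if $\rho(x(T))\ge1$.

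Otherwise let $t_1$ be the first time at which $\rho(x)\le1$. Then $|D(t_1)|\le\mathcal E(t_1)$, since either $t_1=0$ or $\rho(x(t_1))=1$. On $[t_1,T]$ the number $C\varpi(m)$ is a threshold, and so
$$
|D(T)|\le|D(t_1)|+C\varpi(m(T))+CTm(T)\le Ce^{CT}\varpi(\eps).
$$
This completes the proof.
\end{proof}

\subsection{Sharpness of the estimate}

\begin{theorem}\label{sharp}
Let $N\ge2$, and let the frequencies be distinct. In the following statements, $c>0$ and the meaning of ``small'' may depend on $t$.
\begin{enumerate}
\item[(a)] For every $t>0$ and all small $\delta>0$ there are points $x,x'$, tending to zero with $\delta$, such that
$$
|x-x'|\le\delta,\qquad|\phi_t(x)-\phi_t(x')|\ge c\,\delta\sqrt{\log(1/\delta)} .
$$
\item[(b)] There is $t_*>0$ with the following property. For every $t\in(0,t_*]$, all small $R>0$, and all $\delta\in(0,R^2]$, there are points $x,x'$ such that $\rho(\phi_t(x))=R$ and
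$$
|x-x'|\le\delta,\qquad|\phi_t(x)-\phi_t(x')|\ge c\,\delta\min\big\{1/R,\ \sqrt{\log(1/\delta)}\big\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the sliding equation
\begin{equation}\label{sliding}
\dot y=\Pi AX(y).
\end{equation}
Its right-hand side grows linearly and satisfies the Osgood condition, by Theorem \ref{surface}(d). So it has a global flow $\psi_t$, $t\in\R$. For small $h>0$ put $y^h(t)=\psi_t((1+ih)y^0)$, and note that $y^h(0)\in\Gamma$. If $t_*$ is small, $\dot y^h$ is close to $w$ on $[-t_*,t_*]$. By \eqref{transversal}, this arc meets $\Gamma$ at most twice. At its other points, \eqref{grad} and \eqref{symmetry} give
$$
\frac d{dt}\sigma(y^h)=a(y^h)-\frac{Na(p)}\beta,\qquad p=P(y^h).
$$
Let $0<\tau\le e^{-1/h^2}$. Since $P$ is Lipschitz, $p=y^h(0)+O(\tau)$ on $[0,\tau]$. Hence $L\ge c/h^2$ and $r\le3h$, so that $\beta\le Ch^2$ by \eqref{qbeta}. Also $Na(p)=(\omega_2-\omega_1)h+O(\tau)$. The derivative above therefore has a constant sign and is at least $c/h$ in absolute value. We obtain
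\begin{equation}\label{cliff}
|\sigma(y^h(\tau))-\sigma(y^h(0))|\ge c\tau/h,\qquad0<\tau\le e^{-1/h^2}.
\end{equation}

(b) The vectors $(1,-1)$ and $(\omega_1,-\omega_2)$ are linearly independent. So for small $t_*$ we have $r(y^h(t'))\ge c(h+|t'|)$ when $|t'|\le t_*$. Near $y^0$ the coordinates $X_j(y)$, $j=1,2$, are real multiples of $P_j(y)$ with factors close to one. Thus $r(P(y))$ is comparable to $r(y)$, and \eqref{symmetry} gives
$$
|\nabla\sigma(y^h(t'))|\le\frac C{h+|t'|}.
$$
The curve $\lambda X(y^h(t'))$, $|t'|\le t_*$, lies on the switching surface. It solves \eqref{system} with $|u|\le C\lambda/h$, so it is a motion if $\lambda/h$ is small enough.

Choose
$$
\tau=c_1\delta/R,\qquad h=\max\{C_2R,\ (\log(1/\tau))^{-1/2}\},\qquad\lambda=R/\rho(y^h(0)),
$$
where $C_2$ is large and $c_1=c_1(t)\le1$ is small. Then $\tau\le\sqrt\delta\le t/2$. The points $x=\lambda X(y^h(-t))$ and $x'=\lambda X(y^h(\tau-t))$ satisfy $|x-x'|\le C\lambda\tau/t\le\delta$. Their images under $\phi_t$ are $\lambda y^h(0)$ and $\lambda X(y^h(\tau))$. By \eqref{cliff}, these are at distance at least $c\delta/h$, which proves (b).

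(a) Fix $t>0$; the constants may now depend on $t$. We first show that for some $\alpha>0$,
\begin{equation}\label{limit}
\lambda^{-1}\phi_t(\lambda y_0)=X(\psi_t(y_0))+O(\lambda^\alpha),\qquad\lambda\downarrow0,
\end{equation}
uniformly for $y_0$ in a fixed bounded subset of $\Y$.

Along the motion from $\lambda y_0$ we have $|x|+|\dot y|\le C\lambda$. Hence $|a(y)|\le1/2$, and by Theorem \ref{surface}(d) the function $\gamma=\sigma(y)$ is H\"older on $[0,t]$ with exponent $1/2$ and constant $C\lambda$. If $s\ne\gamma$ on an interval $(t_1,t_2)$, then
$$
|s-\gamma|(t_2)\le|s-\gamma|(t_1)+C\lambda\sqrt{t_2-t_1}-(t_2-t_1)/2 .
$$
It follows that $s-\gamma$ vanishes at some time $O(\lambda)$. It is $O(\lambda)$ before that time and $O(\lambda^2)$ afterwards. So $y/\lambda$ solves \eqref{sliding} with an error $O(\lambda)$ in $L^1(0,t)$. The right-hand side of \eqref{sliding} is log-Lipschitz on bounded sets. Osgood's lemma gives $|y(t)/\lambda-\psi_t(y_0)|\le C\lambda^{2\alpha}$ for some $\alpha\in(0,1/2]$. Since $\sigma$ is H\"older with exponent $1/2$, \eqref{limit} follows.

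For small $\tau$ take $h=(\log(1/\tau))^{-1/2}$, $\lambda=\tau^{1/\alpha}$, $x=\lambda y^h(-t)$, and $x'=\lambda y^h(\tau-t)$. Then $|x-x'|\le C\tau^{1+1/\alpha}$, and we choose $\tau$ so that the right-hand side equals $\delta$. By \eqref{cliff} and \eqref{limit},
$$
|\phi_t(x)-\phi_t(x')|\ge\lambda\big(c\tau\sqrt{\log(1/\tau)}-C\tau\big)\ge c\,\delta\sqrt{\log(1/\delta)} .
$$
This proves (a).
\end{proof}

The choice of the norm \eqref{H} also matters. If resonant frequencies are given their own limit body, uniqueness can fail. For $\omega=(1,3)$ the support function of that body is $\frac1\pi\int_{-\pi/2}^{\pi/2}|\langle p,e^{-As}B\rangle|\,ds$. Start from $x_0=\frac12\int_{-\pi/2}^{\pi/2}e^{-As}B\,ds$. For $0\le t<\pi/2$ the controls $u=0$ and $u=-1$ lead to the states
$$
x(t)=\frac12e^{At}\int_{-\pi/2}^{\pi/2}\sign f_t(s)\,e^{-As}B\,ds,
$$
with $f_t(s)=\cos s\,\sin^2(s-t)$ and $f_t(s)=\cos s\,\sin s\,\sin(s-t)$, respectively. In either case $f_t(s)=\langle p,e^{A(t-s)}B\rangle$ for some $p$. This $p$ is an outer normal at $x(t)$ to the dilated body, and $\langle p,B\rangle=f_t(t)=0$. Thus both trajectories stay on the switching surface, and both solve the corresponding inclusion.

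\subsection{Transport equation}

The equation associated with \eqref{inclusion} is
\begin{equation}\label{pde}
\frac{\partial v}{\partial t}=\langle Ax+BU(x),\nabla v\rangle,\qquad v(x,0)=v_0(x).
\end{equation}
In \cite{OF} it is considered in the class of renormalized solutions. If the equation is only imposed in the sense of distributions, this class does not single out a solution, even for $N=1$. Indeed, in that case the motion from $x$ stops at a time $T(x)$ at a point $b(x)$ of the segment of equilibria. Let $\chi\neq0$ be smooth and supported in the interior of this segment. The function $\chi(b(x))\min\{1,(t-T(x))_+\}$ is bounded, locally Lipschitz, and zero at $t=0$. It satisfies the equation almost everywhere, and so does every smooth function of it.

This effect is known for compressive fields \cite{BJM,LS}. Following \cite{LS}, we use viscosity solutions instead.

\begin{definition}
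A continuous function $v$ on $\V\times[0,\infty)$ with $v(\cdot,0)=v_0$ is a \emph{viscosity solution} of \eqref{pde} if the following holds for every smooth $\chi$. At each local maximum of $v-\chi$ with $t>0$,
$$
\frac{\partial\chi}{\partial t}\le\max_{u\in U(x)}\langle Ax+Bu,\nabla\chi\rangle .
$$
At each local minimum with $t>0$, the opposite inequality holds with $\min$ in place of $\max$.
\end{definition}

\begin{theorem}\label{transport}
Let the frequencies be distinct. For every continuous $v_0$, the function $v(x,t)=v_0(\phi_t(x))$ is the unique viscosity solution of \eqref{pde}.
\end{theorem}

\begin{proof}
This function is continuous, and it is constant along the curves $h\mapsto(\phi_h(x),t-h)$. As $h\downarrow0$, all limit points of $(\phi_h(x)-x)/h$ belong to $Ax+BU(x)$. Both inequalities follow.

For uniqueness we use the weak monotonicity theorem \cite[Chapter 4, Section 6]{CLSW}, which also underlies Subbotin's minimax solutions \cite{Sub}. Let $F$ be an upper semicontinuous map of linear growth with nonempty compact convex values. Let $f$ be continuous, and suppose that $\min_{\xi\in F(z)}\langle\zeta,\xi\rangle\le0$ for every proximal subgradient $\zeta$ of $f$ at every point $z$ of an open set. The theorem says that from each point $z_0$ of this set there issues a solution of $\dot z\in F(z)$ along which $f\le f(z_0)$, as long as it remains in the set.

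Let $v$ be a viscosity solution. Apply the theorem to $f=\pm v$ and $F(x,t)=(Ax+BU(x))\times\{-1\}$ in the half-space $t>0$. By Theorem \ref{main}, the only solution issuing from $(x,t)$ is $(\phi_h(x),t-h)$. So $v$ is constant along it, and letting $h\uparrow t$ gives $v(x,t)=v_0(\phi_t(x))$.
\end{proof}

\section*{Conclusion}

For distinct frequencies, the generalized dry friction defined by \eqref{H} determines the motion without any selection rule. Its sensitivity to errors on a finite time interval is given by \eqref{estimate}. For $N\ge2$ the factor $\sqrt{\log(1/\eps)}$ cannot be removed. It comes from the logarithmic singularity of the Hessian of $H$ at the states where just two oscillators are excited, with equal energies.

We have not tried to optimize the factor $e^{Ct}$. It would be useful to know the sensitivity over the whole damping time, which is of order $\rho(x_0)$. Another question is the case of several controls, where the scalar comparison used here is not available.

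\begin{thebibliography}{99}

\bibitem{OF} A.~Ovseevich and A.~Fedorov, Damping of a system of linear oscillators using the generalized dry friction, arXiv:1508.07775.

\bibitem{FO} A.~Fedorov and A.~Ovseevich, Asymptotic control theory for a system of linear oscillators, arXiv:1308.6090.

\bibitem{OF2} A.~Ovseevich and A.~Fedorov, Motion of a system of oscillators under the generalized dry friction control, arXiv:1505.00773.

\bibitem{string} A.~Fedorov and A.~Ovseevich, Asymptotic control theory for a closed string, arXiv:1704.08623.

\bibitem{Fil} A.F.~Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{DL} R.J.~DiPerna and P.-L.~Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989), 511--547.

\bibitem{Bog} I.A.~Bogaevskii, Discontinuous gradient differential equations and trajectories in the calculus of variations, Sb. Math. 197 (2006), 1723--1751.

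\bibitem{BJM} F.~Bouchut, F.~James, and S.~Mancini, Uniqueness and weak stability for multi-dimensional transport equations with one-sided Lipschitz coefficient, arXiv:math/0403402.

\bibitem{LS} P.-L.~Lions and B.~Seeger, Transport equations and flows with one-sided Lipschitz velocity fields, arXiv:2306.13288.

\bibitem{IN} E.~Indrei and L.~Nurbekyan, Regularity of shadows and the geometry of the singular set associated to a Monge--Amp\`ere equation, arXiv:1311.5865.

\bibitem{KP} M.A.~Krasnosel'skii and A.V.~Pokrovskii, \emph{Systems with Hysteresis}, Springer, 1989.

\bibitem{Bre} A.~Bressan, Unique solutions for a class of discontinuous differential equations, Proc. Amer. Math. Soc. 104 (1988), 772--778.

\bibitem{Her} H.~Hermes, Discontinuous vector fields and feedback control, in \emph{Differential Equations and Dynamical Systems}, Academic Press, 1967, 155--165.

\bibitem{CLSW} F.H.~Clarke, Yu.S.~Ledyaev, R.J.~Stern, and P.R.~Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

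\bibitem{Sub} A.I.~Subbotin, \emph{Generalized Solutions of First-Order PDEs}, Birkh\"auser, 1995.

\end{thebibliography}

\end{document}
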